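\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eos}{\mathtt{eos}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\Qfull}{\mathcal{Q}_{\mathrm{full}}}
\newcommand{\Pfloor}{\Pcal_{\mathrm{floor}}}
\newcommand{\PL}{\Pcal_{\bar\ell<L}}
\newcommand{\Pfin}{\Pcal_{\bar\ell<\infty}}
\newcommand{\unif}{q_{\mathrm{unif}}}
\newcommand{\diam}{\operatorname{diam}}

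\title{One Unknown Weight Is Enough:\\ Sharp Hardness of Estimating Cross-Entropy Risk\\ for Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Lin (2026) proved that no estimator of a language model's per-token cross-entropy risk is pointwise consistent. That theorem lets the data distribution range over an infinite-dimensional class with heavy-tailed text lengths. We show that neither feature is needed, and we locate the boundary of the impossibility. {\em Negative results}: let the data come from any Transformer or full-support $k$-gram source with at least two ordinary tokens, known in full except for one output bias. For a dense set of models, every estimator fails on a set of biases that has Hausdorff dimension one in every subinterval. This cannot be raised to positive measure. {\em Characterizations}: under a bound on expected length, a full-support model's risk is consistently estimable exactly when its log loss grows at most linearly. If the data's next-token probabilities are bounded below, estimation is impossible exactly when the loss has a positive, finite exponential growth rate. We also characterize the $F_\sigma$ data classes that permit consistency for all models, and answer two of Lin's questions. State-space models with contracting gates are consistently estimable, but one with two state coordinates and slightly expanding gates is not, even on coin-flip data. And under a bound on expected length, the uniform model is the only full-support model whose risk can be estimated uniformly, or at any fixed rate. {\em Lesson}: knowing the data source up to a single number does not replace knowing the tail of the model.
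\end{abstract}

% =====================================================================
\section{Introduction}\label{sec-intro}

The held-out loss of a language model is meant to estimate its per-token cross-entropy risk. That risk can be infinite, and then every finite report is infinitely wrong. Lin (2026, Theorem~1) showed that no other estimator avoids the problem: each one is inconsistent on a dense set of pairs $(p,q)$, where the data distribution $p$ has expected text length below a given bound and the model $q$ has full support. The proof takes a model whose loss is at least quadratic on all long texts, and repeatedly adds a heavy tail to $p$ and removes it again.

One might conclude that the fault lies with a class of data distributions that is too large. It has infinitely many dimensions, and it allows text lengths with infinite variance. Suppose, then, that we are told much more. The texts come from a Transformer, and we are given all of its weights except one, the output bias of a single token. Lengths now have geometric tails, the statistical model is smooth and one-dimensional, and the missing weight can be estimated at rate $n^{-1/2}$ from first tokens alone. Is the risk now estimable?

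It is not. Our main theorem says that the set of biases at which the risk is finite can be any countable union of closed sets. There is, for instance, a model whose risk is finite exactly when the unknown bias is rational. There is also a model on which every estimator fails at a set of biases of full Hausdorff dimension. These models can be chosen to agree with any given full-support model on all texts up to any given length. Dense inconsistency therefore holds within the unigram sources, within the $k$-gram sources, and within the Transformers of any fixed shape.

We then ask where the impossibility ends. Lin gives a sufficient condition for failure (quadratic loss) and a sufficient condition for success (a positive lower bound on next-token probabilities). We replace these with conditions that are both necessary and sufficient, on the side of the model and on the side of the data. Our contributions, in order of appearance, are:
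\begin{itemize}\setlength{\itemsep}{0pt}
\item an impossibility theorem for one-parameter data families, with upper and lower bounds on the size of the failure set (Section~\ref{sec-hard});
\item exact classifications of full-support models by the growth of their loss, applied to Lin's question about state-space models (Section~\ref{sec-models});
\item a likelihood-ratio criterion that decides whether an $F_\sigma$ data class permits consistency for all full-support models (Section~\ref{sec-data});
\item the exact limit of the minimax error and the absence of convergence rates, which answer Lin's question about stronger guarantees (Section~\ref{sec-rates}).
\end{itemize}
The first three use Lin's convention that a finite estimate of an infinite risk has infinite error. The last concerns bounded risks, does not depend on that convention, and applies when the model under evaluation is itself a Transformer. Complete proofs are in the appendices.

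% =====================================================================
\section{Related Work}\label{sec-related}

\paragraph{Risk estimation for language models.}
The closest work is Lin (2026), whose Theorem~1 is, to our knowledge, the strongest earlier impossibility result for this problem. We take from it the setting, the notion of a floor, the reduction from estimating the risk to testing its finiteness, and the devices of replacing a model's tail and of moving a little mass onto long texts. Lin derives a floor for Transformers from a compactness argument of Du et al.\ (2023). Our positive result for state-space models is a routine adaptation of that argument.

\paragraph{Topology and testability.}
Consistent testing is governed by the $F_\sigma$ property (Dembo and Peres, 1994; Genin and Kelly, 2017; Boeken et al., 2026). Our Lemma~\ref{lem-break} is a parametrized form of the standard Baire argument behind that theory and behind Lin's vacillation lemma. Sutherland (2026) applies category arguments on a compact family to conditional independence. Cover (1973) showed that the rationality of a coin's bias can be decided in the limit off a null set of biases, and our Theorem~\ref{thm-main}$(c)$ is of the same kind, proved by the martingale method of Doob (1949). In Cover's problem the irregular hypothesis is stipulated. What we add is that every $F_\sigma$ hypothesis about the bias arises as the finiteness of a cross-entropy risk.

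\paragraph{Prescribed sets of divergence.}
Constructing a function that diverges on a prescribed $G_\delta$ set is a familiar theme in analysis. Kot (2005), for example, does so for holomorphic functions on strongly convex domains. In our construction the role of convexity is played by the strong concavity of the log-likelihood of a single text. Our state-space example uses the classical contrast between measure and category in Diophantine approximation (Oxtoby, 1980).

\paragraph{Slow convergence.}
Bahadur and Savage (1956) exploited rare large values to rule out uniform inference about a mean. Antos and Kontoyiannis (2001) ruled out universal rates for entropy and related functionals on countable alphabets. Theorem~\ref{thm-rates} follows this line for a bounded ratio of expectations. Its upper bound uses a modulus of continuity, as in Donoho and Liu (1991).

% =====================================================================
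\section{Setting}\label{sec-setting}

We use the framework of Lin (2026). The finite vocabulary $\Vcal$ consists of an end token $\eos$ and a nonempty set $\Vcal_0$ of ordinary tokens. A {\em context} is a finite, possibly empty, string over $\Vcal_0$. A {\em text} is a context followed by $\eos$, and its length $|x|$ counts the $\eos$. Write $\X$ for the set of texts, $\Pcal$ for the distributions on $\X$ with the total variation distance $\dTV$, and $\Qfull$ for those of full support. In this paper a {\em model} is a member of $\Qfull$. The {\em uniform model} is $\unif(x):=|\Vcal|^{-|x|}$.

\paragraph{Risk.}
Put $f_q(x):=-\log q(x)$ and $\bar\ell(p):=\E_p|X|$. On $\Pfin:=\{p:\bar\ell(p)<\infty\}$ the per-token risk is
\[
R(p,q):=\frac{\E_pf_q}{\bar\ell(p)}\in[0,\infty].
\]
Throughout, $1<L<\infty$ and $\PL:=\{p:\bar\ell(p)<L\}$.

\paragraph{Floors.}
A distribution $p$ has {\em floor} $\beta>0$ if its next-token probabilities satisfy $p(v\mid s)\ge\beta$ for all tokens $v$ and contexts $s$. Any family of conditionals with this bound defines a distribution on $\X$, and
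\begin{equation}\label{eq-tail}
p(|X|>k)\le(1-\beta)^k .
\end{equation}
Let $\Pcal_\beta$ be the set of distributions with floor $\beta$, and let $\Pfloor:=\bigcup_{\beta>0}\Pcal_\beta$. Transformers with bounded positional vectors and softmax output have floors, as do full-support $k$-gram sources (Lin, 2026, Theorems~2 and~3). Lin imposes floors on the model. We will also impose them on the data.

\paragraph{Estimators and error.}
An estimator is a sequence of maps $\hat R_n:\X^n\times\Qfull\to[0,\infty]$, with no restriction on how it uses the model. The sample $Y$ has the i.i.d.\ law $\PP_{p,n}$. The {\em holdout estimator} divides the sample's total loss by its total length. We set $\Error(u,v):=|u-v|$, read as $0$ if both arguments are infinite and as $\infty$ if just one is.

\begin{definition}\label{def-main}
$(i)$ $\hat R$ is \textbf{consistent} at $(p,q)$ if $\Error(\hat R_n(Y;q),R(p,q))\to0$ in probability under $\PP_{p,n}$. It is \textbf{pointwise consistent} on a set of pairs if it is consistent at each.

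$(ii)$ $\hat R$ \textbf{breaks down} at $(p,q)$ if, for infinitely many $n$,
\[
\PP_{p,n}\big(\Error(\hat R_n(Y;q),R(p,q))=\infty\big)\ge\tfrac12 .
\]

$(iii)$ A model $q$ is \textbf{hard} on $\Kcal\subseteq\Pfin$ if every estimator breaks down at $(p,q)$ for a dense set of $p\in\Kcal$.
\end{definition}

Breakdown implies inconsistency. The theorem we improve says that every estimator is inconsistent on a dense subset of $\PL\times\Qfull$.

% =====================================================================
\section{Hardness}\label{sec-hard}

Fix $p_0\in\Pfloor$ and a token $\ta\in\Vcal_0$. Adding $\theta\in\mathbb R$ to the logit of $\ta$ gives the {\em bias family}
\begin{equation}\label{eq-bias}
p_\theta(v\mid s):=\frac{p_0(v\mid s)\,e^{\theta\mathbf 1\{v=\ta\}}}{1+p_0(\ta\mid s)(e^\theta-1)} .
\end{equation}
If $p_0$ has floor $\beta_0$, then $p_\theta$ has floor $\beta_0e^{-|\theta|}$. When $p_0$ is a Transformer, $\theta$ shifts one entry of its output bias vector.

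\begin{theorem}[One Unknown Weight Is Enough]\label{thm-main}
Let $|\Vcal_0|\ge2$, let $p_0\in\Pfloor$, and let $I$ be a compact interval of positive length. Fix any $q^\circ\in\Qfull$ and $N\ge1$.

$(a)$ For every $F_\sigma$ set $F\subseteq I$ there is a model $q$, equal to $q^\circ$ on all texts of length at most $N$, such that
\[
\{\theta\in I:R(p_\theta,q)<\infty\}=F .
\]
Conversely, the set on the left is $F_\sigma$ for every model.

$(b)$ There is a model $q$, equal to $q^\circ$ on all texts of length at most $N$, with the following property. For every estimator, the set of $\theta$ such that it breaks down at $(p_\theta,q)$ has Hausdorff dimension one in every subinterval of $I$ of positive length.

$(c)$ There is an estimator that, for every model $q$, is consistent at $(p_\theta,q)$ for Lebesgue-almost every $\theta\in I$.
\end{theorem}

The estimator in $(b)$ may be designed with full knowledge of $p_0$, $\ta$, $I$ and $q$. Part $(c)$ shows that full dimension cannot be replaced by positive measure.

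\begin{corollary}\label{cor-dense}
Let $|\Vcal_0|\ge2$, and let $\Kcal\subseteq\Pfloor$ contain, along with each member $p_0$, the distributions $p_\theta$ for all sufficiently small $|\theta|$. Then every estimator breaks down on a dense subset of $\Kcal\times\Qfull$, and on a dense subset of $(\Kcal\cap\PL)\times\Qfull$.
\end{corollary}

The corollary covers the full-support $k$-gram sources for each $k\ge1$, and the Transformers of each fixed shape. Since $\Pfloor\cap\PL$ is dense in $\PL$ (Appendix~\ref{app-prelim}), the case $\Kcal=\Pfloor$ implies Lin's theorem for these vocabularies. The case $|\Vcal_0|=1$ of Lin's theorem is contained in Theorem~\ref{thm-models}$(a)$.

Three lemmas go into the proof. The first turns the interleaving of finite and infinite risk into failure of estimation.

\begin{lemma}[Breakdown]\label{lem-break}
Let $T$ be a complete metric space, let $t\mapsto p_t\in\Pfin$ be continuous in total variation, and let $q$ be a model. If $\{t:R(p_t,q)<\infty\}$ and its complement are both dense in $T$, then every estimator breaks down at $(p_t,q)$ for a dense set of $t$.
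\end{lemma}

The second lets us design a loss function and obtain a model from it afterwards.

\begin{lemma}[Prescription]\label{lem-presc}
For all $g:\X\to[0,\infty)$, $q^\circ\in\Qfull$ and $N\ge1$, there is a model $q$ that equals $q^\circ$ on texts of length at most $N$ and satisfies $\sup_x|f_q(x)-g(x)|/|x|<\infty$. For $p\in\Pfin$, therefore, $R(p,q)<\infty$ iff $\E_pg<\infty$. Moreover, $\dTV(q,q^\circ)\le q^\circ(|X|>N)$, which tends to $0$ as $N\to\infty$.
\end{lemma}

The third takes the place of heavy tails. It says that any value of the bias can be singled out by one long text.

\begin{lemma}[Peaks]\label{lem-peak}
In the setting of Theorem~\ref{thm-main}, let $\beta$ be a common floor of $\{p_\theta:\theta\in I\}$. For all $\tau\in I$ and $m\ge1$ there is a text $x_{\tau,m}$ of length $m$ such that, for every $\theta\in I$ and with $\Delta:=|\theta-\tau|$,
\[
\exp\big(-2\Delta-m\Delta^2/8\big)\;\le\;\frac{p_\theta(x_{\tau,m})}{p_\tau(x_{\tau,m})}\;\le\;\exp\big(2\Delta-\beta^2m\Delta^2/2\big).
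\]
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm-main}.}
Charging the text $x_{\tau,m}$ a loss of $1/p_\tau(x_{\tau,m})$ adds to the expected loss, as a function of $\theta$, a bump of height about $1$ and width about $m^{-1/2}$ at $\tau$. We arrange the bumps so that their sum diverges exactly off $F$, which gives $(a)$. For $(b)$ we choose $F$ so that membership depends only on a sparse set of binary digits of $\theta$. However the free digits are fixed, Lemma~\ref{lem-break} finds a setting of the sparse digits at which the estimator breaks down. The free digits then supply the dimension.

% =====================================================================
\section{Restricting the Model Class}\label{sec-models}

Which models are hard? The answer is given by two growth rates:
\[
\kappa(q):=\sup_x\frac{f_q(x)}{|x|},\qquad
\gamma(q):=\limsup_{|x|\to\infty}\frac{\log f_q(x)}{|x|}.
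\]
Both lie in $[0,\infty]$, since $f_q(x)\to\infty$ as $|x|\to\infty$.

\begin{theorem}[Which Models Are Hard]\label{thm-models}
Let $q\in\Qfull$.

$(a)$ If $\kappa(q)<\infty$, the holdout estimator is pointwise consistent on $\Pfin\times\{q\}$. If $\kappa(q)=\infty$, then $q$ is hard on $\PL$. The models with $\kappa(q)=\infty$ form a dense $G_\delta$ subset of $\Qfull$.

$(b)$ If $0<\gamma(q)<\infty$, then $q$ is hard on $\Pfloor\cap\PL$. Otherwise some estimator is pointwise consistent on $\Pfloor\times\{q\}$: the holdout estimator if $\gamma(q)=0$, and the constant $\infty$ if $\gamma(q)=\infty$.
\end{theorem}

Lin's proof applies to {\em laconic} models, those with $f_q(x)\ge A|x|^2+B$ for some $A>0$ and $B$ and all $x$. These form a meager set (Appendix~\ref{app-models}). Part $(a)$ extends hardness to a comeager set, and no further extension is possible. Any superlinear growth suffices, even along a sparse sequence of texts.

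Part $(b)$ shows that the models in Theorem~\ref{thm-main}$(b)$ must have exponentially large losses on some texts, since $\gamma(q)=0$ would make holdout consistent. It also shows that hardness is not monotone in the loss. When the loss grows fast enough, the risk is known to be infinite before any data arrive.

\paragraph{State-space models.}
Lin asks whether state-space models (Gu and Dao, 2023) permit pointwise consistency. We use the following definition. Given a context $s_1\cdots s_m$, put $s_0:=\eos$ and let $u^0_t$ be a fixed embedding of $s_t$. Each of finitely many layers starts from a fixed state $h^l_0\in\mathbb C^{d_l}$ and computes
\[
h^l_t=A_l(u^{l-1}_t)\,h^l_{t-1}+B_l(u^{l-1}_t)\quad(t\ge1),\qquad
u^l_t=\Phi_l(h^l_t,u^{l-1}_t)\quad(t\ge0).
\]
The maps $A_l,B_l,\Phi_l$ are continuous, and $A_l(\cdot)$ is a diagonal matrix whose diagonal entries we call {\em gates}. The next-token distribution is the softmax of the last layer's output at time $m$. We consider networks whose conditionals define a distribution on $\X$. The maps may also read a fixed number of earlier inputs, as a short convolution does, with no change in the proofs.

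For $|\Vcal_0|\ge2$ and $\lambda\in(0,1)$, the {\em coin family} $\mathcal C_\lambda$ consists of the following unigram sources, indexed by $\theta\in(0,1)$. Each step emits $\eos$ with probability $1-\lambda$ and $\ta$ with probability $\lambda\theta$, and the other ordinary tokens share $\lambda(1-\theta)$ equally. All of these sources have the same geometric length distribution.

\begin{theorem}[The Threshold Is a Gate of Modulus One]\label{thm-ssm}
$(a)$ If all gates have modulus less than $1$ at every input, the model has a floor, and the holdout estimator is consistent at every $p\in\Pfin$.

$(b)$ If all gates have modulus at most $1$, and the maps $B_l,\Phi_l$ grow at most polynomially, the holdout estimator is consistent at every $p\in\Pfloor$. Some such models are hard on $\PL$.

$(c)$ Let $|\Vcal_0|\ge2$, $\lambda\in(0,1)$ and $\mu>1$. There is a one-layer model that is hard on $\mathcal C_\lambda$, with two state coordinates, gates of moduli $1/\lambda$ and $\mu/\lambda$, and a readout of three ReLU units.
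\end{theorem}

Part $(a)$ covers the usual Mamba gates $\exp(\Delta(u)a)$ with $\Delta(u)>0$ and $a<0$. In part $(c)$ both moduli can be arbitrarily close to $1$. So hardness on a one-parameter family occurs for a very small network, as well as for the infinite constructions of Theorem~\ref{thm-main}.

\paragraph{Proof sketch of Theorem~\ref{thm-ssm}$(c)$.}
One coordinate grows at the rate at which long texts become rare. The other rotates by $\pi\sqrt2$ on reading $\ta$, and by $\pi\omega$ on reading any other ordinary token. The model risks a large loss only when the rotation returns extremely close to the real axis. For generic $\omega$, such returns occur often enough to make the risk infinite on a dense set of $\theta$. Because $\sqrt2$ is badly approximable, returns at comparable lengths all have the same frequency of $\ta$, and this keeps the risk finite for almost every $\theta$.

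% =====================================================================
\section{Restricting the Data Class}\label{sec-data}

By Theorem~\ref{thm-main}, low dimension and light tails do not make a data class safe. The deciding property concerns likelihood ratios.

\begin{definition}\label{def-undom}
A nonempty closed set $C\subseteq\Pcal$ is \textbf{undominated} if it has a dense sequence $d_1,d_2,\ldots\in C$ such that, for every $m$ and every nonempty relatively open $W\subseteq C$, no constant $c$ satisfies
\[
p(x)\le c\sum_{i\le m}d_i(x)\qquad\text{for all }p\in W\text{ and }x\in\X .
\]
\end{definition}

\begin{theorem}[Which Data Classes Are Safe]\label{thm-data}
Let $\Kcal\subseteq\Pfin$ be a countable union of closed subsets of $\Pcal$. Some estimator is pointwise consistent on $\Kcal\times\Qfull$ iff $\Kcal$ contains no undominated set. If $C\subseteq\Kcal$ is undominated, the models that are hard on $C$ are dense in $\Qfull$.
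\end{theorem}

The hypothesis holds for $\Pfin$, $\PL$ and $\Pfloor$, and for every family in $\Pfin$ continuously parametrized by $\mathbb R^d$. Countable classes are safe, because a nonempty countable closed set has an isolated point, which every dense sequence must contain.

The theorem also explains the assumption $|\Vcal_0|\ge2$ in Theorem~\ref{thm-main}. With one ordinary token and a common floor $\beta$ on $I$, we have $p_\theta(x)\le p_{\theta'}(x)/\beta$ whenever $\theta\le\theta'$ in $I$. Each member of the bias family then dominates all earlier members, so the family is safe.

% =====================================================================
\section{Raising the Standard}\label{sec-rates}

Lin also asks whether floors, or any other design, yield uniform consistency or convergence rates for $R$. By Theorem~\ref{thm-models}$(a)$, the only candidates on $\PL$ are the models with $\kappa(q)<\infty$. For such a model, let $\rho_-$ and $\rho_+$ be the lower and upper limits of $f_q(x)/|x|$ as $|x|\to\infty$, and put
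\[
\Omega(q,L):=\sup_{p\in\PL}\Big(1-\frac{\bar\ell(p)}{L}\Big)\diam\{R(p,q),\rho_-,\rho_+\}.
\]

\begin{theorem}[Nothing beyond Pointwise Consistency]\label{thm-rates}
Let $q\ne\unif$ be a model with $\kappa(q)<\infty$.

$(a)$ $\Omega(q,L)>0$. The minimax error
\[
\inf_{\hat R_n}\ \sup_{p\in\PL}\ \E_{p,n}\big|\hat R_n(Y;q)-R(p,q)\big|
\]
is at least $\Omega(q,L)/2$ for every $n$, and it converges to $\Omega(q,L)/2$.

$(b)$ For every estimator and every positive sequence $\epsilon_n\to0$, there is a dense set of $p\in\PL$ at which
\[
\liminf_{n\to\infty}\PP_{p,n}\big(|\hat R_n(Y;q)-R(p,q)|\le\epsilon_n\big)=0 .
\]
\end{theorem}

The reason is that a text too rare to be sampled can still account for a fixed share of all tokens. Together with Theorem~\ref{thm-models}$(a)$, this sorts all models into three kinds on $\PL$. The uniform model has the known risk $\log|\Vcal|$. Every other model with at most linear loss can be evaluated consistently, but at no guaranteed rate. The remaining models cannot be evaluated consistently.

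% =====================================================================
\section{Discussion}\label{sec-discussion}

Assumptions on the data and on the model can be traded against each other, and Theorem~\ref{thm-models} states the terms. A bound on expected length accommodates linear loss. A floor on the data accommodates all subexponential loss. At exponential loss, even knowing the source up to one number need not help.

These results concern models over the real numbers and texts of unbounded length. We do not claim that training produces the hard models of Theorems~\ref{thm-main} and~\ref{thm-ssm}. Lin's capped risk remains consistently estimable for all of them, although Theorem~\ref{thm-rates} applies unchanged to any cap above $\kappa(q)$. One question we leave open is whether the generic angle $\omega$ in Theorem~\ref{thm-ssm}$(c)$ can be avoided, so that a network of comparable size with rational weights is hard on a coin family.

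\section*{AI Use Statement}

The results and the text of this paper were produced by a generative AI system (Claude, by Anthropic). The proofs have not been independently refereed or formally verified.

\section*{References}

\begin{description}\setlength{\itemsep}{0.1em}

\item Antos, A., and I. Kontoyiannis (2001). ``Convergence properties of functional estimates for discrete distributions.'' {\em Random Structures \& Algorithms} 19(3--4), 163--193.

\item Bahadur, R. R., and L. J. Savage (1956). ``The nonexistence of certain statistical procedures in nonparametric problems.'' {\em Annals of Mathematical Statistics} 27(4), 1115--1122.

\item Boeken, P., E. Skapinakis, K. Genin, and J. M. Mooij (2026). ``Topological criteria for hypothesis testing with finite-precision measurements.'' arXiv:2601.13946.

\item Cover, T. M. (1973). ``On determining the irrationality of the mean of a random variable.'' {\em The Annals of Statistics} 1(5), 862--871.

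\item Dembo, A., and Y. Peres (1994). ``A topological criterion for hypothesis testing.'' {\em The Annals of Statistics} 22(1), 106--117.

\item Donoho, D. L., and R. C. Liu (1991). ``Geometrizing rates of convergence, II.'' {\em The Annals of Statistics} 19(2), 633--667.

\item Doob, J. L. (1949). ``Application of the theory of martingales.'' In {\em Le Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS.

\item Du, L., L. Torroba Hennigen, T. Pimentel, C. Meister, J. Eisner, and R. Cotterell (2023). ``A measure-theoretic characterization of tight language models.'' In {\em Proceedings of the 61st Annual Meeting of the Association for Computational Linguistics}, 9744--9770.

\item Falconer, K. (2003). {\em Fractal Geometry: Mathematical Foundations and Applications}, 2nd edition. Wiley.

\item Genin, K., and K. T. Kelly (2017). ``The topology of statistical verifiability.'' In {\em Proceedings of TARK 2017}, EPTCS 251, 236--250.

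\item Gu, A., and T. Dao (2023). ``Mamba: Linear-time sequence modeling with selective state spaces.'' arXiv:2312.00752.

\item Kot, P. (2005). ``Exceptional sets in convex domains.'' {\em Journal of Convex Analysis} 12(2), 351--364.

\item Lin, H. (2026). ``The hardness of estimating cross-entropy risk for language models.'' arXiv preprint, August 2026.

\item Oxtoby, J. C. (1980). {\em Measure and Category}, 2nd edition. Springer.

\item Sutherland, D. J. (2026). ``Conditional independence is not (quite) pointwise testable.'' arXiv:2609.24221.

\end{description}

% =====================================================================
\appendix

\section{Preliminaries}\label{app-prelim}

The space $(\Pcal,\dTV)$ is complete and separable. By Scheff\'e's lemma, convergence in it is pointwise convergence of mass functions, which is also weak convergence. We use five elementary facts, most of which also appear in Lin (2026).

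\medskip\noindent\textbf{(F1)} $|\PP_{p,n}(E)-\PP_{p',n}(E)|\le n\,\dTV(p,p')$ for every event $E$. This follows by coupling the samples one draw at a time.

\medskip\noindent\textbf{(F2)} For $g:\X\to[0,\infty)$, the map $p\mapsto\E_pg$ is lower semicontinuous, as a supremum of continuous finite sums. So the set where it is finite is $F_\sigma$. If it is unbounded on every nonempty relatively open subset of a closed set $C$, then each set $\{p\in C:\E_pg>j\}$ is open and dense in $C$. By Baire's theorem, $\E_pg=\infty$ then holds on a dense subset of $C$.

\medskip\noindent\textbf{(F3)} The holdout estimator is consistent wherever $R(p,q)<\infty$, by the strong law of large numbers applied to its numerator and its denominator.

\medskip\noindent\textbf{(F4)} $\Pcal_\beta$ is closed, because the floor condition is a family of weak linear inequalities between probabilities of prefixes. By \eqref{eq-tail}, the series $\bar\ell(p)=\sum_{k\ge0}p(|X|>k)$ converges uniformly on $\Pcal_\beta$, so $\bar\ell$ is continuous there.

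\medskip\noindent\textbf{(F5)} The finitely supported members of $\PL$ are dense in $\PL$: moving the mass of all long texts to the text $(\eos)$ does not increase $\bar\ell$. The set $\Pfloor\cap\PL$ is dense too. Indeed, mix a finitely supported $p\in\PL$ with a small positive amount of $\unif$, which has finite expected length. The mixture lies in $\PL$, and its conditionals are positive everywhere and uniform outside finitely many contexts.

% =====================================================================
\section{Proofs for Section~\ref{sec-hard}}\label{app-hard}

\subsection{The Three Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem-break}]
Let $F:=\{t:R(p_t,q)<\infty\}$ and $a_n(t):=\PP_{p_t,n}(\hat R_n(Y;q)<\infty)$. Each $a_n$ is continuous by (F1). The probability of infinite error is $1-a_n$ on $F$ and $a_n$ off $F$.

Suppose that no breakdown occurs in some nonempty open set $W$. Then $a_n(t)>\frac12$ for all large $n$ if $t\in W\cap F$, and $a_n(t)<\frac12$ for all large $n$ if $t\in W\setminus F$. So $W$ is covered by the relatively closed sets
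\begin{align*}
\{t\in W:a_n(t)\ge\tfrac12\text{ for all }n\ge j\}&\subseteq F,\\
\{t\in W:a_n(t)\le\tfrac12\text{ for all }n\ge j\}&\subseteq T\setminus F,
\end{align*}
for $j\ge1$. By Baire's theorem one of them has an interior point. This contradicts the density of $T\setminus F$ or of $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-presc}]
Put $q(x):=q^\circ(x)$ for $|x|\le N$, and $q(x):=c\,\unif(x)e^{-g(x)}$ for $|x|>N$, where
\[
c:=\frac{q^\circ(|X|>N)}{\sum_{|x|>N}\unif(x)e^{-g(x)}}\in(0,\infty).
\]
Then $q\in\Qfull$, and $f_q(x)-g(x)=|x|\log|\Vcal|-\log c$ for all but finitely many $x$. The models $q$ and $q^\circ$ differ only on a set to which both give mass $q^\circ(|X|>N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-peak}]
We build a text whose score at $\tau$ is nearly zero. For a text $x$ of length $m$, let $\psi(\theta):=\log p_\theta(x)$ and $\pi_t(\theta):=p_\theta(\ta\mid x_{<t})$. Differentiating \eqref{eq-bias} gives
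\[
\psi'(\theta)=\sum_{t=1}^m\big(\mathbf 1\{x_t=\ta\}-\pi_t(\theta)\big),\qquad
\psi''(\theta)=-\sum_{t=1}^m\pi_t(\theta)\big(1-\pi_t(\theta)\big).
\]
On $I$, both $\pi_t$ and $1-\pi_t$ are at least $\beta$, so $-m/4\le\psi''\le-\beta^2m$.

Fix $\tb\in\Vcal_0\setminus\{\ta\}$. Let $S_t$ be the sum of the first $t$ terms of $\psi'(\tau)$, with $S_0=0$. For $t=1,\ldots,m-1$, choose $x_t:=\ta$ if $S_{t-1}\le0$ and $x_t:=\tb$ otherwise. The increment lies in $(0,1)$ in the first case and in $(-1,0)$ in the second, so $|S_t|\le1$ by induction. Appending $x_m:=\eos$ gives $|\psi'(\tau)|\le2$. Taylor's theorem at $\tau$ now yields both inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

\begin{proof}[Proof of part $(a)$]
Write $\E_\theta$ for expectation under $p_\theta$. Each $p_\theta(x)$ is continuous in $\theta$, so $\theta\mapsto p_\theta$ is continuous, and the converse claim follows from (F2). For the main claim, Lemma~\ref{lem-presc} reduces the task to finding $g:\X\to[0,\infty)$ with $\{\theta\in I:\E_\theta g<\infty\}=F$.

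\emph{Shells.} Write $F=\bigcup_{j\ge1}F_j$ with $F_1\subseteq F_2\subseteq\cdots$ closed. Let $\delta_j(\theta):=\min\{1,\operatorname{dist}(\theta,F_j)\}$, with $\delta_j\equiv1$ if $F_j$ is empty. For $j,k\ge1$, define
\begin{align*}
K_{j,k}&:=\{\theta\in I:2^{-k}\le\delta_j(\theta)\le2^{1-k}\},\\
U_{j,k}&:=\{\theta\in I:2^{-k-1}<\delta_j(\theta)<2^{2-k}\}.
\end{align*}
Since $\delta_j$ is $1$-Lipschitz, every point of $I\setminus U_{j,k}$ is at distance at least $2^{-k-1}$ from every point of $K_{j,k}$.

\emph{Covering a shell with peaks.} Fix $j$ and $k$. For an integer $m\ge j+k$, let $Z$ be a maximal subset of $K_{j,k}$ whose points are at least $1/m$ apart. It has at most $m|I|+1$ points, where $|I|$ is the length of $I$. Put
\[
g_{j,k}(x):=e^3\sum_{\tau\in Z}\frac{\mathbf 1\{x=x_{\tau,m}\}}{p_\tau(x_{\tau,m})}.
\]
Each $\theta\in K_{j,k}$ is within $1/m$ of some $\tau\in Z$, so the lower bound of Lemma~\ref{lem-peak} gives $\E_\theta g_{j,k}\ge1$. For $\theta\in I\setminus U_{j,k}$, the upper bound gives
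\[
\E_\theta g_{j,k}\le e^3(m|I|+1)\exp\big(2|I|-\beta^2m\,2^{-2k-3}\big).
\]
Choose $m$ so large that the right side is at most $2^{-j-k}$.

\emph{Summing.} Let $g:=\sum_{j,k}g_{j,k}$. This is finite at every text, because $g_{j,k}$ vanishes on texts shorter than $j+k$. If $\theta\in I\setminus F$, then for each $j$ we have $0<\delta_j(\theta)\le1$, so $\theta\in K_{j,k}$ for some $k$. Hence $\E_\theta g=\infty$.

If $\theta\in F$, then $\delta_j(\theta)=0$ for all large $j$, and for each remaining $j$ at most three of the sets $U_{j,k}$ contain $\theta$. So $\E_\theta g_{j,k}\le2^{-j-k}$ for all but finitely many pairs $(j,k)$. The other terms are finite, since each $g_{j,k}$ has finite support. Hence $\E_\theta g<\infty$.
\end{proof}

\begin{proof}[Proof of part $(b)$]
Apply part $(a)$ to the $F_\sigma$ set
\[
F:=\big\{\theta\in I:\sin(2\pi\,2^{k^2}\theta)\ge0\text{ for all sufficiently large }k\big\},
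\]
and let $q$ be the resulting model. Every subinterval of positive length contains an interval $J=[u,u+2^{-k_0^2}]$ with $k_0\ge2$ and $u\in2^{-k_0^2}\mathbb Z$. Fix an estimator, and let $E$ be the set of $\theta\in J$ at which it breaks down. We show that $\dim_HE\ge1$.

\emph{Splitting the digits.} Let $M$ be the set of numbers $u+\sum_{i>k_0^2}b_i2^{-i}$ with $b_i\in\{0,1\}$ and
\[
(b_{k^2+1},b_{k^2+2},b_{k^2+3})=(0,0,1)\qquad\text{for all }k\ge k_0 .
\]
The other digits $b_i$ are free. For a binary sequence $\sigma=(\sigma_k)_{k\ge k_0}$, put $z(\sigma):=\sum_k\sigma_k2^{-k^2-1}$, and let $K$ be the range of $z$. Then $M+K\subseteq J$.

\emph{A breakdown in every fiber.} Fix $y\in M$ and let $\theta=y+z(\sigma)$. For $k\ge k_0$, the number $2^{k^2}\theta$ lies in $\sigma_k/2+[\frac18,\frac14]$ modulo $1$. So the sine in the definition of $F$ is positive if $\sigma_k=0$ and negative if $\sigma_k=1$. Thus $\theta\in F$ iff $\sigma$ is eventually zero. This condition and its negation both define dense subsets of the compact metric space of binary sequences. Lemma~\ref{lem-break}, applied to $\sigma\mapsto p_{y+z(\sigma)}$, shows that $E$ meets $y+K$. Since $y$ was arbitrary,
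\[
M\subseteq E-K .
\]

\emph{Dimensions.} Among the first $i$ binary places, at most $k_0^2+3\sqrt i$ are not free. Choosing the free digits by fair coin flips gives a probability measure on $M$ under which each interval of length $2^{-i}$ has mass at most $3\cdot2^{-i+k_0^2+3\sqrt i}$. For each $s<1$ this is $O(2^{-is})$, so $\dim_HM=1$ by the mass distribution principle. The set $K$ is covered by at most $2^{\sqrt i}$ intervals of length $2^{-i}$, so its upper box dimension $\overline{\dim}_BK$ is $0$.

For arbitrary $E$ and bounded $K$, one has $\dim_H(E\times K)\le\dim_HE+\overline{\dim}_BK$ (Falconer, 2003, Product formula~7.3). Since subtraction is Lipschitz,
\[
1=\dim_HM\le\dim_H(E\times K)\le\dim_HE.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part $(c)$]
Fix $q$, and let $F:=\{\theta\in I:R(p_\theta,q)<\infty\}$, a Borel set. Draw $\theta$ uniformly from $I$, and then draw an infinite i.i.d.\ sample from $p_\theta$. The fraction of texts that begin with $\ta$ converges almost surely to the first-token probability of $\ta$, which is strictly increasing in $\theta$. So $\theta$ is almost surely a measurable function of the sample.

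Let $\Pi_n$ be the posterior probability of $F$ given the first $n$ texts. By L\'evy's zero--one law, $\Pi_n\to\mathbf 1_F(\theta)$ almost surely under the joint law. By Fubini's theorem, this convergence holds almost surely under $p_\theta$ for almost every $\theta$. Report the holdout estimate if $\Pi_n\ge\frac12$, and $\infty$ otherwise. By (F3), this rule is consistent at every such $\theta$. Since estimators take $q$ as input, these rules together form one estimator.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-dense}]
Given $(p_0,q^\circ)\in\Kcal\times\Qfull$ and $\epsilon>0$, choose a compact interval $I$ around $0$ on which $p_\theta\in\Kcal$ and $\dTV(p_\theta,p_0)<\epsilon$. If $p_0\in\PL$, then by (F4) we may also require $p_\theta\in\PL$ on $I$. Choose $N$ with $q^\circ(|X|>N)<\epsilon$, and apply Theorem~\ref{thm-main}$(b)$.
\end{proof}

% =====================================================================
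\section{Proofs for Section~\ref{sec-models}}\label{app-models}

\subsection{Proof of Theorem~\ref{thm-models}}

\begin{proof}[Proof of part $(a)$]
If $\kappa(q)<\infty$, then $R(p,q)\le\kappa(q)$ on $\Pfin$, and (F3) applies.

\emph{Hardness.} Let $\kappa(q)=\infty$, and choose texts $x_k$ with $f_q(x_k)\ge2^k|x_k|$ for $k\ge1$. By (F5), it suffices to find breakdowns arbitrarily near each finitely supported $p\in\PL$. Take any $\eta$ with $0<\eta<\min\{1,L-\bar\ell(p)\}$, and put $w_k:=\eta2^{-k}/|x_k|$. For a binary sequence $\sigma$, define
\[
p_\sigma:=\Big(1-\sum_k\sigma_kw_k\Big)p+\sum_k\sigma_kw_k\,\delta_{x_k},
\]
where $\delta_x$ is the point mass at $x$. This depends continuously on $\sigma$, and it satisfies $\dTV(p_\sigma,p)\le\eta$ and $\bar\ell(p_\sigma)\le\bar\ell(p)+\eta<L$. If $\sigma$ is eventually zero, $p_\sigma$ has finite support and hence finite risk. Otherwise $\E_{p_\sigma}f_q\ge\eta\sum_k\sigma_k=\infty$. By Lemma~\ref{lem-break}, every estimator breaks down at some $p_\sigma$.

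\emph{Genericity.} The set $\Qfull$ is $G_\delta$ in $\Pcal$, so it is a Baire space. Each set $\{q:\kappa(q)\le j\}$ is relatively closed. It has empty interior, by Lemma~\ref{lem-presc} with $g(x)=|x|^2$. So $\{q:\kappa(q)=\infty\}$ is a dense $G_\delta$.
\end{proof}

Similarly, the laconic models are covered by the relatively closed sets $\{q:f_q(x)\ge|x|^2/j-j\text{ for all }x\}$. These have empty interior by Lemma~\ref{lem-presc} with $g=0$, so the laconic models are meager.

\begin{proof}[Proof of part $(b)$]
Write $\gamma:=\gamma(q)$. If $\gamma=0$, then $\max_{|x|=m}f_q(x)=e^{o(m)}$. By \eqref{eq-tail}, every $p\in\Pfloor$ has finite risk, and (F3) applies. If $\gamma=\infty$ and $p\in\Pcal_\beta$, then $p(x)f_q(x)\ge\beta^{|x|}f_q(x)\ge1$ for infinitely many $x$, so the risk is infinite.

Now let $0<\gamma<\infty$ and $p^\circ\in\Pfloor\cap\PL$. Choose $\beta\le1/|\Vcal|$ so small that $p^\circ\in\Pcal_\beta$ and that $\alpha:=1-|\Vcal_0|\beta$ satisfies
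\[
1-\alpha<e^{-\gamma}<\alpha .
\]
To {\em favor} a token at a context is to give it probability $\alpha$ there, and every other token probability $\beta$. This preserves the floor $\beta$. Fix $p\in\Pcal_\beta$ and $N\ge1$. Changing conditionals only at contexts of length at least $N$ leaves the probabilities of texts of length at most $N$ unchanged. So it moves $p$ by at most $(1-\beta)^N$.

\emph{Finite risk is dense in $\Pcal_\beta$.} Favor $\eos$ at all contexts of length at least $N$. The texts of length $m>N$ then have total probability at most $(1-\alpha)^{m-1-N}$, and their losses are at most $e^{(\gamma+o(1))m}$. Since $(1-\alpha)e^\gamma<1$, the risk is finite.

\emph{Infinite risk is dense in $\Pcal_\beta$.} Given a text $x$, favor its next token at each of its prefix contexts of length at least $N$. The resulting $p'$ satisfies $\E_{p'}f_q\ge\beta^N\alpha^{|x|}f_q(x)$. Since $\alpha e^\gamma>1$, the right side is unbounded as $x$ varies. So the expected loss is unbounded on every nonempty relatively open subset of $\Pcal_\beta$, and (F2) applies.

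By (F4) and Lemma~\ref{lem-break}, every estimator breaks down at members of $\Pcal_\beta$ arbitrarily near $p^\circ$. Those near enough lie in $\PL$, again by (F4).
\end{proof}

\subsection{Proof of Theorem~\ref{thm-ssm}}

Both of our examples give the token $\ta$ a logit $-U(s)\le0$ at context $s$, and give all other tokens the logit $0$. Then $q(\eos\mid s)\ge1/|\Vcal|$, so the conditionals define a member of $\Qfull$. The softmax denominator lies in $[1,|\Vcal|]$, so
\begin{equation}\label{eq-readout}
0\;\le\;f_q(x)-\sum_{t=1}^{|x|}\mathbf 1\{x_t=\ta\}\,U(x_{<t})\;\le\;|x|\log|\Vcal| .
\end{equation}

\begin{proof}[Proof of parts $(a)$ and $(b)$]
$(a)$ Suppose that the inputs to layer $l$ lie in a compact set that does not depend on the context, as they do for $l=1$. On that set, continuity bounds the moduli of the gates by some $c<1$, and bounds $\|B_l\|_\infty$ by some $b$. Hence $\|h^l_t\|_\infty\le\|h^l_0\|_\infty+b/(1-c)$ for all $t$, and the outputs of the layer lie in a compact set as well. By induction the logits are bounded, so the model has a floor $\beta$. Then $\kappa(q)\le\log(1/\beta)$, and Theorem~\ref{thm-models}$(a)$ applies.

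$(b)$ Now $\|h^l_t\|_\infty\le\|h^l_0\|_\infty+\sum_{i\le t}\|B_l(u^{l-1}_i)\|_\infty$. By induction on $l$, all states and outputs are bounded by a polynomial in $t$, uniformly over contexts. So $f_q(x)$ is bounded by a polynomial in $|x|$. Thus $\gamma(q)=0$, and Theorem~\ref{thm-models}$(b)$ applies.

For the second claim we use a counter, as Lin does for recurrent networks. Let $h_0=0$ and $h_t=h_{t-1}+1$, and let $U(s)$ be the length of $s$. By \eqref{eq-readout}, $f_q(\ta^m\eos)\ge m(m-1)/2$, so $\kappa(q)=\infty$.
\end{proof}

\begin{proof}[Proof of part $(c)$]
\emph{The network.} Let $\omega\in\mathbb R$, to be chosen below, and write $\mathrm i$ for the imaginary unit. Embed $\ta$ as $u=1$ and all other tokens as $u=0$. Take $h_0=(1,1)$, $B=0$, and
\[
A(u):=\operatorname{diag}\Big(\frac1\lambda,\ \frac\mu\lambda\,e^{\mathrm i\pi(\sqrt2\,u+\omega(1-u))}\Big).
\]
Consider a context with $j$ copies of $\ta$ and $k$ other tokens, and let $m=j+k$. Let $a$ be the real part of the first state coordinate, and $b$ the imaginary part of the second. Then $a=\lambda^{-m}$ and $b=\lambda^{-m}\mu^m\sin\pi(j\sqrt2+k\omega)$. Define the readout by three ReLU units:
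\[
U:=(b+a)_+-2b_++(b-a)_+=(a-|b|)_+=\lambda^{-m}c_\omega(j,k),
\]
where
\[
c_\omega(j,k):=\big(1-\mu^{j+k}\,|\sin\pi(j\sqrt2+k\omega)|\big)_+\in[0,1].
\]

\emph{The risk.} Under the coin source with parameter $\theta$, the probability of reaching a context with counts $(j,k)$ is $\lambda^m\binom mj\theta^j(1-\theta)^k$. The next token is then $\ta$ with probability $\lambda\theta$. So the sum in \eqref{eq-readout} has expectation $\lambda\theta\,\Psi(\omega,\theta)$, where
\[
\Psi(\omega,\theta):=\sum_{j,k\ge0}\binom{j+k}{j}\theta^j(1-\theta)^k\,c_\omega(j,k).
\]
Hence the risk is finite iff $\Psi(\omega,\theta)<\infty$. As a sum of nonnegative continuous functions, $\Psi$ is lower semicontinuous.

\emph{For every $\omega$, the risk is finite for almost every $\theta$.} Write $\|y\|$ for the distance from $y$ to the nearest integer. Call $(j,k)$ {\em resonant} if $c_\omega(j,k)>0$. Since $|\sin\pi y|\ge2\|y\|$, resonance implies $\|j\sqrt2+k\omega\|<\mu^{-(j+k)}$. Also, if $D$ is a nonzero integer and $z$ is the integer nearest to $|D|\sqrt2$, then
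\[
\|D\sqrt2\|=\frac{|2D^2-z^2|}{|D|\sqrt2+z}\ge\frac1{4|D|}.
\]
Let block $r$ consist of the pairs with $2^r\le j+k<2^{r+1}$. Suppose that it contains resonant pairs $(j,k)$ and $(j',k')$ with $D:=jk'-j'k\ne0$. Then $|D|\le2^{2r+2}$, and
\[
D\sqrt2=k'(j\sqrt2+k\omega)-k(j'\sqrt2+k'\omega).
\]
It follows that
\[
2^{-2r-4}\le\|D\sqrt2\|\le2^{r+2}\mu^{-2^r},
\]
which is false for large $r$. So, for large $r$, all resonant pairs in block $r$ have a common ratio $j/(j+k)=\xi_r$. If there are none, put $\xi_r:=0$. In particular, there is at most one resonant pair for each value of $j+k$ in the block.

By Hoeffding's inequality, $\binom mj\theta^j(1-\theta)^{m-j}\le e^{-2m(\theta-j/m)^2}$. So block $r$ contributes at most $2^r\exp(-2^{r+1}(\theta-\xi_r)^2)$ to $\Psi$. Since $\sum_r2^{-r/4}<\infty$, the Borel--Cantelli lemma shows that almost every $\theta$ satisfies $|\theta-\xi_r|\ge2^{-r/4}$ for all large $r$. For such $\theta$, the contributions are eventually at most $2^r\exp(-2^{r/2+1})$, which is summable.

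\emph{For generic $\omega$, the risk is infinite on a dense set of $\theta$.} Suppose that $j,k\ge1$, that $j\sqrt2+k\omega\in\mathbb Z$, and that $\theta=j/m$ with $m=j+k$. Then $c_\omega(tj,tk)=1$ for every integer $t\ge1$. The binomial distribution with parameters $tm$ and $\theta$ has its mode at its integer mean $tj$, and so gives that value probability at least $1/(tm+1)$. Hence
\[
\Psi(\omega,\theta)\ge\sum_{t\ge1}\frac1{tm+1}=\infty .
\]
For a nonempty open interval $J\subseteq(0,1)$ with rational endpoints and an integer $H\ge1$, let
\[
O_{J,H}:=\{\omega:\Psi(\omega,\theta)>H\text{ for some }\theta\in J\}.
\]
This set is open, by lower semicontinuity. It contains $(\mathbb Z-j\sqrt2)/k$ whenever $j/(j+k)\in J$. Such pairs exist with $k$ arbitrarily large, so $O_{J,H}$ is dense. By Baire's theorem we can fix $\omega\in\bigcap_{J,H}O_{J,H}$. For this $\omega$, each set $\{\theta:\Psi(\omega,\theta)>H\}$ is open and dense in $(0,1)$, so their intersection is dense.

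Thus finite and infinite risk both occur densely in $(0,1)$. Lemma~\ref{lem-break}, applied on each compact subinterval of positive length, shows that the model is hard on $\mathcal C_\lambda$.
\end{proof}

% =====================================================================
\section{Proof for Section~\ref{sec-data}}\label{app-data}

We use one published result (Dembo and Peres, 1994; in this form, Boeken et al., 2026, Theorem~3). Let $H_0$ and $H_1$ be disjoint sets of Borel probability measures on a separable metric space, each $F_\sigma$ in the weak topology on $H_0\cup H_1$. Then there is a sequence of tests on i.i.d.\ samples that names the correct set with probability tending to one, at every member of $H_0\cup H_1$.

\begin{proof}[Proof of Theorem~\ref{thm-data}]
\emph{An undominated set yields hard models.} Let $C\subseteq\Kcal$ be undominated, with dense sequence $(d_i)$. Let $W_1,W_2,\ldots$ list a countable base of nonempty relatively open subsets of $C$, each occurring infinitely often. Choose $p_m\in W_m$ and a text $x_m$ with
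\[
p_m(x_m)>4^m\sum_{i\le m}d_i(x_m),
\]
and put $g(x):=\sum_m2^m\mathbf 1\{x=x_m\}/p_m(x_m)$.

For $m\ge i$, the $m$th term has expectation at most $2^{-m}$ under $d_i$. So $\E_{d_i}g<\infty$ for every $i$. This also shows that $g$ is finite everywhere: since $p_m(x_m)>0$, density gives some $i$ with $d_i(x_m)>0$. On the other hand, $\E_{p_m}g\ge2^m$, so by (F2) the expectation of $g$ is infinite on a dense subset of $C$. Lemmas~\ref{lem-presc} and~\ref{lem-break} now give a dense set of models that are hard on $C$.

\emph{Without an undominated set, there is a consistent estimator.} Fix $q$, and let $G:=\{p\in\Kcal:R(p,q)=\infty\}$. We claim that every nonempty $C\subseteq\Kcal$ that is closed in $\Pcal$ has a nonempty relatively open subset that lies inside $G$ or is disjoint from $G$. Otherwise $C\cap G$ and $C\setminus G$ are both dense in $C$. Choose a dense sequence $(d_i)$ from $C\setminus G$. The inequality in Definition~\ref{def-undom} would make the risk finite throughout $W$, which is impossible. So $C$ would be undominated, contrary to assumption.

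Next we show that $G$ is $F_\sigma$, by a standard exhaustion argument. It suffices to treat $G\cap K$ for each $K\subseteq\Kcal$ that is closed in $\Pcal$. Let $U$ be the union of all relatively open $W\subseteq K$ for which $G\cap W$ is $F_\sigma$. Countably many of these cover $U$, so $G\cap U$ is $F_\sigma$. Suppose that $C:=K\setminus U$ is nonempty. By the claim, some relatively open $W\subseteq K$ meets $C$ and is such that $G\cap W\cap C$ is either empty or all of $W\cap C$. In both cases,
\[
G\cap W=(G\cap U\cap W)\cup(G\cap W\cap C)
\]
is $F_\sigma$. Then $W\subseteq U$, a contradiction. Hence $U=K$.

The set $\Kcal\setminus G$ is $F_\sigma$ by (F2). So there is a consistent test of $G$ against $\Kcal\setminus G$. Report $\infty$ when the test names $G$, and the holdout estimate otherwise. By (F3), this rule is consistent throughout $\Kcal$. Choosing such a rule for each $q$ defines the required estimator.
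\end{proof}

% =====================================================================
\section{Proof for Section~\ref{sec-rates}}\label{app-rates}

Fix $q$ as in Theorem~\ref{thm-rates}, and abbreviate $R(p):=R(p,q)$, $\kappa:=\kappa(q)$ and $\Omega:=\Omega(q,L)$. We begin with two observations.

\paragraph{Escaping length.}
Choose texts $x_k^\pm$ with $L<|x_k^\pm|\to\infty$ and $f_q(x_k^\pm)/|x_k^\pm|\to\rho_\pm$. For $p\in\PL$ and $0<t<L-\bar\ell(p)$, let
\[
p^\pm_{t,k}:=\Big(1-\frac t{|x_k^\pm|}\Big)p+\frac t{|x_k^\pm|}\,\delta_{x_k^\pm}\in\PL .
\]
As $k\to\infty$, these distributions converge to $p$ in total variation. Their expected lengths tend to $\bar\ell(p)+t$, and their expected losses tend to $\bar\ell(p)R(p)+t\rho_\pm$. So
\begin{equation}\label{eq-escape}
R(p^\pm_{t,k})\to R(p)+\frac t{\bar\ell(p)+t}\big(\rho_\pm-R(p)\big).
\end{equation}

\paragraph{A stronger metric.}
Let $d_*(p,p'):=\sum_x|x|\,|p(x)-p'(x)|$. In this metric $\Pfin$ is complete, being a closed subset of a weighted $\ell^1$ space. Both $\bar\ell$ and $R$ are $d_*$-continuous, the latter because $\kappa<\infty$. In particular $\PL$ is $d_*$-open, and hence is a Baire space.

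Every nonempty $d_*$-open set contains some $p$ with $R(p)\ne\rho_+$. Otherwise $\E_p[f_q(X)-\rho_+|X|]=0$ throughout the set. Mixing one of its members with a small amount of $\delta_x$ then gives $f_q(x)=\rho_+|x|$, for each text $x$. Normalization of $q$ forces $\rho_+=\log|\Vcal|$, so $q=\unif$, which we excluded.

\begin{proof}[Proof of Theorem~\ref{thm-rates}$(a)$]
Some $p\in\PL$ has $R(p)\ne\rho_+$, so $\Omega>0$.

\emph{Lower bound.} Fix $n$ and an estimator. We may assume that it takes values in $[0,\kappa]$, since clipping does not increase its error. If $p_k\to p$ in total variation within $\PL$ and $R(p_k)\to r$, then (F1) gives
\[
\E_{p_k,n}|\hat R_n-R(p_k)|\to\E_{p,n}|\hat R_n-r| .
\]
For two such sequences, with the same $p$ and with limiting risks $r$ and $r'$, the two right sides sum to at least $|r-r'|$. Choosing two sequences among $(p^+_{t,k})$, $(p^-_{t,k})$ and the constant sequence $p$, we see from \eqref{eq-escape} that the worst-case error is at least
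\[
\frac12\cdot\frac t{\bar\ell(p)+t}\,\diam\{R(p),\rho_-,\rho_+\}.
\]
Let $t\uparrow L-\bar\ell(p)$, and take the supremum over $p$.

\emph{The modulus of continuity.} Let
\[
\Omega_\eta:=\sup\{|R(p)-R(p')|:p,p'\in\PL,\ \dTV(p,p')\le\eta\}.
\]
We show that $\lim_{\eta\downarrow0}\Omega_\eta\le\Omega$. Suppose first that $p_k\in\PL$ converges to $p$, with $\bar\ell(p_k)\to c$ and $R(p_k)\to r$. By (F2), $\bar\ell(p)\le c\le L$. For each $N$, the sum $\sum_{|x|>N}p_k(x)f_q(x)$ lies between $\inf_{|x|>N}f_q(x)/|x|$ and $\sup_{|x|>N}f_q(x)/|x|$ times $\sum_{|x|>N}p_k(x)|x|$. Letting $k\to\infty$ and then $N\to\infty$ gives
\[
\rho_-\big(c-\bar\ell(p)\big)\le rc-R(p)\bar\ell(p)\le\rho_+\big(c-\bar\ell(p)\big).
\]
So $r-R(p)=(1-\bar\ell(p)/c)(\rho-R(p))$ for some $\rho\in[\rho_-,\rho_+]$. Hence $r$ lies in the interval
\[
R(p)+\Big(1-\frac{\bar\ell(p)}L\Big)\operatorname{conv}\{0,\ \rho_--R(p),\ \rho_+-R(p)\}.
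\]
This interval depends only on $p$. Its length is at most $\Omega$, and is $0$ if $\bar\ell(p)=L$.

The set $\{p:\bar\ell(p)\le L\}$ is compact, being closed by (F2) and uniformly tight by Markov's inequality. So any two sequences in $\PL$ whose mutual distance tends to $0$ have a common subsequence along which they converge to the same $p$, with convergent expected lengths and risks. The two limiting risks lie in the interval above. This proves the bound on $\Omega_\eta$.

\emph{Upper bound.} Let $\hat p_n$ be the empirical distribution. For every $N$ and every $p\in\PL$,
\[
\E_{p,n}\,\dTV(\hat p_n,p)\le\frac12\sum_{|x|\le N}\sqrt{\frac{p(x)}n}+p(|X|>N)\le\frac{|\Vcal|^N}{\sqrt n}+\frac LN .
\]
So, for fixed $\eta>0$, the event $\dTV(\hat p_n,p)\le\eta$ has probability tending to one, uniformly over $\PL$. Report the midpoint of the infimum and the supremum of $R$ over $\{p'\in\PL:\dTV(p',\hat p_n)\le\eta\}$, or $0$ if that set is empty. The error is at most $\Omega_{2\eta}/2$ on the event, and at most $\kappa$ off it. Hence the upper limit of the minimax error is at most $\Omega_{2\eta}/2$. Now let $\eta\downarrow0$.
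\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rates}$(b)$]
For $N\ge1$, let
\[
C_N:=\big\{p\in\PL:\PP_{p,n}\big(|\hat R_n-R(p)|\le\epsilon_n\big)\ge1/N\text{ for all }n\ge N\big\}.
\]
The required lower limit is zero at every $p\in\PL\setminus\bigcup_NC_N$. We show that each $C_N$ is closed with empty interior in $(\PL,d_*)$. By Baire's theorem, the complement of their union is then dense for $d_*$, and hence dense for $\dTV$.

\emph{Closedness.} Let $p_k\in C_N$ converge in $d_*$ to $p\in\PL$, and fix $n\ge N$. Let $E_k$ and $E$ be the events in the definition of $C_N$ for $p_k$ and for $p$. Since $R(p_k)\to R(p)$, we have $\limsup_kE_k\subseteq E$. By Fatou's lemma and (F1),
\[
\PP_{p,n}(E)\ge\limsup_k\PP_{p,n}(E_k)=\limsup_k\PP_{p_k,n}(E_k)\ge1/N .
\]

\emph{Empty interior.} Suppose that $C_N$ has an interior point. Then it contains the $d_*$-ball of some radius $3\eta$ about some $p$ with $R(p)\ne\rho_+$, where $0<\eta<L-\bar\ell(p)$. For $0<t\le\eta$,
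\[
d_*(p^+_{t,k},p)\le t+\frac{t\,\bar\ell(p)}{|x_k^+|}\le2\eta,
\]
so $p^+_{t,k}\in C_N$. Choose distinct $t_0,\ldots,t_N\in(0,\eta]$. By \eqref{eq-escape}, the corresponding limiting risks are distinct. Fix $n\ge N$ such that any two of them differ by more than $2\epsilon_n$.

For large $k$, the $N+1$ events $\{|\hat R_n-R(p^+_{t_i,k})|\le\epsilon_n\}$ are then pairwise disjoint. By (F1), each has probability at least $1/N-n\eta/|x_k^+|$ under $\PP_{p,n}$. Letting $k\to\infty$ gives $(N+1)/N\le1$, a contradiction.
\end{proof}

\end{document}
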